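\documentclass[letterpaper]{amsart}
\usepackage{mathtools,array}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Targeted Advertising Against Unknown Competitors]{Sharp Limits on Targeted Advertising Strategies Against Unknown Competitors in an Oligopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A firm may be able to tell its competitors' customers from uncommitted consumers and still know nothing about its competitors' advertising or about cancellation rates. For the targeted oligopoly model, Fletcher and Howell gave a myopic rule that divides a fixed budget without this knowledge. In this work we determine how far that rule can be improved. Against constant competitors, the fraction of the best steady state share that it guarantees is found exactly, and tends to zero as the firm's two campaigns become unequally effective. Among rules that use only current market shares and the firm's own effectiveness, the best guarantee valid for all effectiveness ratios is $1/\sqrt2$ in a duopoly and $(\sqrt5-1)/2$ with three or more firms. If each of $n$ firms runs a separate campaign against each competitor, it is $\min_{1\le k\le n}(k/n)^{k/2}$, which is exponentially small. When market parameters vary arbitrarily in time and revenue is compared with the best in hindsight, the myopic rule is worst-case optimal, even among randomized policies that observe all past and present parameters.
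\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Customer data can show a firm who buys from a competitor and who does not buy at all. It is harder to learn how quickly consumers pass between these groups, because that depends on the budgets, campaigns and cancellation rates of other firms. A manager must nevertheless decide how much to spend on each group. It is natural to ask how much of the attainable market share can be secured by a rule that looks only at the market as it stands.

Dynamic models of advertising go back to Kimball \cite{Kimball} and to Vidale and Wolfe \cite{VW}, and are surveyed in \cite{HLL}. Fruchter \cite{Fruchter} studied a Lanchester oligopoly with a market potential of uncommitted consumers. Separate efforts for separate categories of consumers appear in the duopoly models of Fruchter and Zhang \cite{FZ} and J{\o}rgensen and Sigu\'e \cite{JS}. In these games the parameters are known to all players. Budget allocation with unknown response functions has been treated as a learning problem by Huh, Vitercik and Kandasamy \cite{HVK}, and by Gahler and Hruschka \cite{GH}, who compare their procedure with rules of thumb by simulation.

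Our starting point is the targeted oligopoly model of Fletcher and Howell \cite{FH}. Their Theorem 4.1 gives the division of a fixed budget that maximizes the current growth of a firm's share, which we call the \emph{myopic rule}. Their Proposition 4.2 points out that this rule needs no knowledge of competitors' strategies or of cancellation rates. They then seek the division that maximizes the steady state share (their Question 2), and find that it depends on just those quantities. However, the two answers are not compared in \cite{FH}, and we know of no worst-case bound for this model, either for the myopic rule or for a possible replacement.

In this work matching upper and lower bounds are presented. A \emph{share rule} chooses the allocation from the current shares of all firms and the firm's own two effectiveness parameters, whose ratio is denoted by $\kappa$. Its \emph{guarantee} is the fraction of the best steady state share that it is sure to obtain at a steady state, whatever the constant parameters of the market may be. For every $\kappa$ we compute the guarantee $\mu(\kappa)$ of the myopic rule, which does not depend on the number $n$ of firms, and we find an optimal share rule for the duopoly. The main result concerns $n\ge3$. With $\varphi=(\sqrt5-1)/2\approx0.618$, spending the fraction $\varphi$ of the budget on competitors' customers guarantees the fraction $\varphi$ of the optimum, and no larger constant can be guaranteed by share rules for all $\kappa$.

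Two extensions are also solved. The first allows differing efforts toward different competitors, a direction proposed in \cite[Section 5]{FH}. There the best guarantee is found for every way of grouping the competitors. The second allows the market parameters to vary in time. There no policy, even one with memory and randomization, has a better worst case than the myopic rule. Table \ref{tab:summary} collects the results.

\begin{table}[ht]
\caption{Summary of Guarantees}\label{tab:summary}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}\hline
Market & Strategies & Best guarantee & Theorem\\\hline
Constant, $n\ge2$, given $\kappa$ & Myopic rule of \cite{FH} & $\mu(\kappa)$, with $\inf_\kappa\mu=0$ & \ref{thm:myopic}\\
Constant, $n=2$, given $\kappa$ & Share rules & Formula \eqref{eq:gamma2} & \ref{thm:duo}\\
Constant, $n=2$, all $\kappa$ & Share rules & $1/\sqrt2$ & \ref{thm:golden}\\
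Constant, $n\ge3$, all $\kappa$ & Share rules & $(\sqrt5-1)/2$ & \ref{thm:golden}\\
Constant, competitor-specific, & Share rules & $\min_k(k/n)^{k/2}$ & \ref{thm:seg}\\[-0.6ex]
\quad all effectiveness ratios &&&\\
Time-varying, $n\ge2$, given $\kappa$ & Causal policies & $\min\{1,\kappa\}/\sqrt{1+\kappa^2}$ & \ref{thm:causal}\\\hline
\end{tabular}
\end{table}

Several ideas are taken from other fields. Measuring the cost of missing information by a worst-case ratio, and bounding it with instances that cannot be told apart, is standard in competitive analysis \cite{BE,PY}. The averaging step in Section \ref{sec:causal} is that of Yao \cite{Yao}. Owen and Horowitz \cite{OH} showed that the elasticity of a stationary probability of a Markov chain is at most the number of states whose exit rates are scaled. Their bound underlies the attainability half of Theorem \ref{thm:seg}. In the model of \cite{FH} it gives the exponent $n-1$, which we lower to $\min\{2,n-1\}$. Our extremal markets multiply the effects of successive stages, as in Hopfield's kinetic proofreading \cite{Hopfield}. Finally, inequality \eqref{eq:entropy} is of the same kind as the results of \cite{SAMS,MM}, which show for other compartmental systems that varying the rates cannot raise the average throughput.

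\section{The Targeted Advertising Model Under a Fixed Budget}\label{sec:model}

Let $x_1,\dots,x_n$ be the market shares of $n\ge2$ firms and let $\varepsilon=1-\sum_kx_k$ be the market potential. Firm $k$ directs effort $v_k$ toward the potential and effort $u_k$ toward its competitors' customers, at cost $u_k^2+v_k^2$. The effectiveness to effort ratios are $\sigma_k,\rho_k>0$, and $c_k$ is the cancellation rate. The model of \cite{FH} is
\begin{equation}\label{eq:model}
\dot x_k=\underbrace{\sigma_kv_k\varepsilon}_{\text{New buyers}}
+\underbrace{\rho_ku_k\sum_{j\ne k}x_j}_{\text{Buyers won over}}
-\underbrace{x_k\Bigl(c_k+\sum_{j\ne k}\rho_ju_j\Bigr)}_{\text{Buyers lost}}.
\end{equation}
We take the view of firm 1 and write $x,u,v,\sigma,\rho$ for $x_1,u_1,v_1,\sigma_1,\rho_1$. Its budget is normalized to one, so an \emph{allocation} is a pair $u,v\ge0$ with $u^2+v^2=1$. Put
\[
y=\sum_{j\ge2}x_j,\qquad X=\frac{y}{\varepsilon+y},\qquad \alpha=\sigma v,\qquad \beta=\rho u,\qquad \kappa=\frac\rho\sigma .
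\]
Competitor $j\ge2$ acts through the rates $p_j=\sigma_jv_j$ and $w_j=\rho_ju_j$. With
\[
W=\sum_{j\ge2}w_j,\qquad F=c_1+W,\qquad U=\beta+W,
\]
the model becomes
\begin{align}
\dot x&=\alpha\varepsilon+\beta y-Fx,\label{eq:x}\\
\dot x_j&=p_j\varepsilon+w_j(x+y)-(c_j+U)x_j,\qquad j\ge2,\label{eq:xj}\\
\dot\varepsilon&=c_1x+\sum_{j\ge2}c_jx_j-\Bigl(\alpha+\sum_{j\ge2}p_j\Bigr)\varepsilon.\label{eq:eps}
\end{align}

\subsection{Share Rules and Their Guarantees}

A \emph{market} is a choice of positive constants $c_1$ and $c_j,p_j,w_j$ for $j\ge2$. A \emph{state} is a positive vector $z=(\varepsilon,x_1,\dots,x_n)$ with sum one. For a given market and a constant allocation, \eqref{eq:x}--\eqref{eq:eps} are the forward equations of an irreducible Markov chain. Hence there is a unique steady state, which attracts all solutions and depends continuously on the allocation. Let $x^*$ be the largest steady state share of firm 1 over all allocations.

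A \emph{share rule} is any map $R$ from states to allocations. It may depend on $n$, $\sigma$ and $\rho$, but not on the market. The myopic rule \cite[Theorem 4.1]{FH}, which maximizes the right side of \eqref{eq:x}, is the share rule
\begin{equation}\label{eq:myopic}
u=u_{\rm m}(X)=\frac{\kappa X}{\sqrt{(1-X)^2+\kappa^2X^2}}.
\end{equation}
A \emph{steady state of $R$} in a market is a state $z$ that is steady under the allocation $R(z)$. A continuous rule has one in every market, since a continuous map of the interval $0\le u\le1$ into itself has a fixed point. The \emph{guarantee} of $R$ is the infimum of $x/x^*$ over all markets and all steady states of $R$. Let $\gamma_n(\kappa)$ be the supremum of the guarantees of all share rules. Rescaling time shows that it depends on $\sigma$ and $\rho$ only through $\kappa$.

\begin{remark}
Every steady state counts, whether stable or not. A firm that starts at one remains there, so upper bounds on the guarantee also limit what can be promised about the long-run share from an arbitrary initial state. They do not apply to a firm that experiments and remembers the outcomes. Policies with memory are treated in Section \ref{sec:causal}.
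\end{remark}

\subsection{Analysis of Steady States}

At a steady state put $E=\varepsilon/x$ and $Y=y/x$, so that $1/x=1+E+Y$. In the next two lemmas $\alpha,\beta\ge0$ are regarded as independent variables, not both zero. Throughout, a prime marks a quantity evaluated in the same market under a second pair $(\alpha',\beta')$, and never a derivative.

\begin{lemma}\label{lem:steady}
Define the following functions of $\beta$:
\[
C=\sum_{j\ge2}\frac{w_jc_j}{c_j+U},\qquad g=\sum_{j\ge2}\frac{p_j}{c_j+U},\qquad N=\frac{U}{\beta+C}.
\]
Then the steady state satisfies
\begin{equation}\label{eq:steady}
E=\frac{c_1+NC}{\alpha+\beta Ng},\qquad Y=N-1+NgE,\qquad \alpha E+\beta Y=F.
\end{equation}
Moreover $N\ge1$, the functions $C,g,N$ are nonincreasing, and $\beta NC$ and $\beta Ng$ are nondecreasing. Consequently $E$ and $Y$ are nonincreasing in $\alpha$ and in $\beta$, while $\alpha E$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$.
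\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:N}
\sum_{j\ge2}\frac{w_j}{c_j+U}=\frac{W-C}{U}=1-\frac1N .
\end{equation}
Solving \eqref{eq:xj} for $x_j$ and summing gives $Y=gE+(1-1/N)(1+Y)$, which is the second identity. The third is \eqref{eq:x}. Eliminating $Y$ and using $U-\beta N=NC$ gives the first.

The claims about $C$, $g$ and $N$ follow from their definitions and \eqref{eq:N}. The functions $\beta/(\beta+C)$, $UC$ and $Ug$ are nondecreasing, and $\beta NC$ and $\beta Ng$ are the products of the first with the other two. The last sentence of the lemma is now read off from \eqref{eq:steady}.
\end{proof}

The derivation of \eqref{eq:steady} remains valid for nonnegative parameters, provided that $x$, $U$, $\beta+C$ and $\alpha+\beta Ng$ are positive.

\begin{lemma}\label{lem:elastic}
Let $d=\min\{2,n-1\}$ and $\alpha,\beta>0$. Then
\[
\frac{x'}{x}\le\max\{1,\alpha'/\alpha\}\,\max\{1,\beta'/\beta\}^{d}.
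\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:steady}, lowering $\alpha$ or $\beta$ cannot raise $x$. It is therefore enough to multiply one of them by $t\ge1$.

If $\alpha'=t\alpha$, then \eqref{eq:steady} gives $E'\ge E/t$, and hence $Y'\ge Y/t$. Suppose that $\beta'=t\beta$. Since $\beta Y=F-\alpha E$ does not decrease, $Y'\ge Y/t$. The numerator of $E$ falls by a factor of at most $t$, because $\beta NC$ is nondecreasing. Its denominator grows by a factor of at most $t$, because $Ng$ is nonincreasing. Thus $E'\ge E/t^2$. When $n=2$ we have
\[
E=\frac{c_1(c_2+\beta)+w_2c_2}{\alpha(c_2+\beta)+\beta p_2},
\]
so in fact $E'\ge E/t$. The result follows from $1/x=1+E+Y$.
\end{proof}

The extremal examples are simplest when some parameters vanish. The next lemma shows that such examples may be used.

\begin{lemma}\label{lem:closure}
Let $R$ be a share rule, and suppose that the state $z$ is steady under $R(z)$ for some nonnegative parameters. Let $x'$ be the steady state share for these parameters under an allocation with $u',v'>0$. Then the guarantee of $R$ is at most $x/x'$.
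\end{lemma}

\begin{proof}
For fixed $z$ and $R(z)$, the steady state equations are affine in the parameters. They have a positive solution: choose positive $c_1,w_j$ with $Fx=\alpha\varepsilon+\beta y$, and then take each $c_j$ so large that the value of $p_j$ determined by \eqref{eq:xj} is positive. By taking convex combinations, the given parameters are a limit of markets in which $z$ is a steady state of $R$.

When $\alpha',\beta'>0$, firm 1 can be reached from every state of the Markov chain. The stationary distribution is then unique, has $x'>0$, and is continuous in the nonnegative parameters. In each approximating market the guarantee is at most $x/x^*\le x/x'$, and we pass to the limit.
\end{proof}

\section{Allocation Strategies Against Constant Competitors}\label{sec:constant}

\subsection{Markets That Cannot Be Told Apart}

The same shares can arise when consumers hardly move between the competitors and the potential, and when they move between them very quickly. The performance of an allocation in these two situations is measured by
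\begin{equation}\label{eq:AB}
A(X,u)=\Bigl[\bigl(v(1-X)\bigr)^{2/3}+(uX)^{2/3}\Bigr]^{3/2},\qquad
B(X,u)=\frac{v(1-X)+\kappa uX}{\sqrt{(1-X)^2+\kappa^2X^2}}.
\end{equation}
Indeed, by the inequalities of H\"older and Cauchy--Schwarz,
\begin{equation}\label{eq:inf}
A=\inf\Bigl((1-X)\frac{v}{v'}+X\frac{u}{u'}\Bigr),\qquad
B=\inf\frac{\alpha\varepsilon+\beta y}{\alpha'\varepsilon+\beta'y},
\end{equation}
where the infima are over allocations with $u',v'>0$. Both $A^{2/3}$ and $B$ are strictly concave functions of $u^2$ with maximum value $1$. The maximum of $A$ is at $u=\sqrt X$, where spending is proportional to the sizes of the two groups. The maximum of $B$ is at $u=u_{\rm m}(X)$.

\begin{lemma}\label{lem:upper}
For every $n\ge2$, every share rule $R$ and every state $z$, the guarantee of $R$ is at most $x+(1-x)\min\{A,B\}$, where $A$ and $B$ are evaluated at $z$ and $R(z)$.
\end{lemma}

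\begin{proof}
For $\lambda\ge0$ set
\[
c_1=\frac{\alpha\varepsilon}{x},\qquad w_j=\frac{\beta x_j}{x},\qquad c_j=\lambda,\qquad p_j=\frac{\lambda x_j}{\varepsilon}\qquad(j\ge2).
\]
Then $Fx=\alpha\varepsilon+\beta y$ and $U=\beta(x+y)/x$, so $z$ is steady for every $\lambda$. Fix an allocation with $u',v'>0$.

If $\lambda=0$, then $E'=c_1/\alpha'$ and $Y'=W/\beta'$, so
\[
\frac{x}{x'}=x+\varepsilon\frac{v}{v'}+y\frac{u}{u'}.
\]
If $\lambda\to\infty$, then $C'\to W$, $N'\to1$ and $g'\to y/\varepsilon$, and \eqref{eq:steady} gives
\[
\frac{x}{x'}\longrightarrow x+(\varepsilon+y)\frac{\alpha\varepsilon+\beta y}{\alpha'\varepsilon+\beta'y}.
\]
Now apply Lemma \ref{lem:closure} and \eqref{eq:inf}.
\end{proof}

In a duopoly these two situations are the worst possible. The same is true for any number of firms when the allocation is myopic.

\begin{lemma}\label{lem:lower}
Consider the steady state of a market under an allocation with $u,v>0$. If $n=2$, or if $u=u_{\rm m}(X)$, then
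\[
x/x^*\ge x+(1-x)\min\{A,B\}\ge\min\{A,B\}.
\]
\end{lemma}

\begin{proof}
By continuity it suffices to prove that $E'+Y'\ge\min\{A,B\}(E+Y)$ for every allocation with $u',v'>0$. The budget forces $\alpha'-\alpha$ and $\beta'-\beta$ to have opposite signs, or both to vanish. By \eqref{eq:inf} and \eqref{eq:steady} we have $B(\alpha'E+\beta'Y)\le F=\alpha'E'+\beta'Y'$, that is,
\begin{equation}\label{eq:key}
\alpha'(E'-BE)+\beta'(Y'-BY)\ge0.
\end{equation}

\noindent\textbf{Case 1:} $(\alpha'-\alpha)(\beta'-\alpha')\ge0$. The third identity in \eqref{eq:steady} gives
\[
E'+Y'=E\frac{v}{v'}+Y\frac{u}{u'}+(\alpha'E'-\alpha E)\Bigl(\frac1{\alpha'}-\frac1{\beta'}\Bigr).
\]
By Lemma \ref{lem:steady}, $\alpha'E'-\alpha E$ is zero or has the sign of $\alpha'-\alpha$. The last term is therefore nonnegative, and $E'+Y'\ge A(E+Y)$ by \eqref{eq:inf}.

\noindent\textbf{Case 2:} $\alpha'>\alpha$ and $\alpha'>\beta'$. If $E'\le BE$, then \eqref{eq:key} gives $Y'-BY\ge BE-E'$. If $E'>BE$, then $\beta'<\beta$ and $B\le1$ give $Y'\ge N-1+NgE'\ge BY$. Either way $E'+Y'\ge B(E+Y)$.

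\noindent\textbf{Case 3:} $\alpha'<\alpha$ and $\alpha'<\beta'$. If $Y'\le BY$, then \eqref{eq:key} gives $E'-BE\ge BY-Y'$, which suffices. If $Y'>BY$, it is enough to show that $E'\ge BE$. When $n=2$, equation \eqref{eq:eps} gives
\[
E'=\frac{c_1+c_2Y'}{\alpha'+p_2}\ge B\,\frac{c_1+c_2Y}{\alpha+p_2}=BE.
\]
When $u=u_{\rm m}(X)$ we have $B=1$. Since $\beta'>\beta$,
\[
N-1+NgE=Y<Y'\le N-1+NgE',
\]
and so $E'>E$.
\end{proof}

\subsection{The Long-Run Cost of the Myopic Rule}

\begin{quote}
\textbf{Question 1:} How much steady state share can a firm lose by always maximizing its current rate of growth?
\end{quote}

\begin{theorem}\label{thm:myopic}
For every $n\ge2$, the guarantee of the myopic rule is
\begin{equation}\label{eq:mu}
\mu(\kappa)=\inf_{s>0}\frac{(1+s^{4/3})^{3/2}}{(1+s/\sqrt\kappa)\sqrt{1+\kappa s^2}}.
\end{equation}
With $K=\sqrt\kappa+1/\sqrt\kappa$, it satisfies $K/\sqrt8\le1/\mu(\kappa)\le1+K/\sqrt8$.
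\end{theorem}

\begin{proof}
Under the myopic rule $B=1$. Lemma \ref{lem:lower}, together with Lemma \ref{lem:upper} as $x\to0$ with $X$ fixed, shows that the guarantee is $\inf_XA(X,u_{\rm m}(X))$. The substitution $s=\sqrt\kappa\,X/(1-X)$ gives \eqref{eq:mu}.

At $s=1$ the numerator is $\sqrt8$ and the denominator is at least $K$. For every $s$ the numerator is at least $\max\{1+s^2,\sqrt8\,s\}$, while the denominator is at most $(1+s/\sqrt\kappa)(1+s\sqrt\kappa)=1+s^2+Ks$. These facts give the two bounds.
\end{proof}

Numerically, $\mu(1)\approx0.964$, $\mu(2)\approx0.904$ and $\mu(10)\approx0.626$. The myopic rule is thus nearly optimal when the two campaigns are equally effective. It has no positive guarantee valid for all $\kappa$.

\subsection{An Optimal Share Rule for the Duopoly}

\begin{quote}
\textbf{Question 2:} Given a single competitor, which share rule has the best guarantee?
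\end{quote}

\begin{theorem}\label{thm:duo}
For every $\kappa>0$,
\begin{equation}\label{eq:gamma2}
\gamma_2(\kappa)=\inf_{0<X<1}\ \max_{0\le u\le1}\ \min\{A(X,u),B(X,u)\}.
\end{equation}
This value is attained by the continuous rule that chooses the unique $u$ in the closed interval between $\sqrt X$ and $u_{\rm m}(X)$ at which $A(X,u)=B(X,u)$. Furthermore, $\gamma_n(\kappa)\le\gamma_2(\kappa)$ for all $n$.
\end{theorem}

\begin{proof}
As functions of $u$, both $A$ and $B$ increase strictly to the value $1$ and then decrease strictly. Hence $\min\{A,B\}$ has a unique maximizer, which is the stated point and lies in $(0,1)$. Uniqueness and joint continuity imply that the maximizer is continuous in $X$. By Lemma \ref{lem:lower}, this rule guarantees the right side of \eqref{eq:gamma2} when $n=2$. By Lemma \ref{lem:upper} as $x\to0$ with $X$ fixed, no share rule guarantees more, for any $n$.
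\end{proof}

This rule uses exactly the same information as the myopic rule. In one of the election examples of \cite{FH}, $X=1/2$ and $\kappa=1/2$. The myopic rule spends $20\%$ of the budget on the opponent's supporters, which gives $\min\{A,B\}\approx0.931$. The rule of Theorem \ref{thm:duo} spends about $35\%$, which gives approximately $0.985$.

\subsection{The Best Uniform Guarantee in an Oligopoly}

\begin{quote}
\textbf{Question 3:} What fraction of the best steady state share can be guaranteed for all effectiveness ratios, and how does it depend on the number of firms?
\end{quote}

A third firm creates a new worst case. Suppose that firm 2 takes customers from firm 1, and that some of them cancel before firm 1 wins them back. Suppose also that firm 3 briefly attracts uncommitted consumers, whom firm 1 can then win over. Raising $u$ both slows the flow into the potential and speeds the flow out of it. The share of firm 1 can therefore grow like $u^2$.

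\begin{theorem}\label{thm:golden}
Let $\varphi=(\sqrt5-1)/2$. Then
\[
\inf_{\kappa>0}\gamma_n(\kappa)=\lim_{\kappa\to\infty}\gamma_n(\kappa)=
\begin{cases}1/\sqrt2,&n=2,\\ \varphi,&n\ge3.\end{cases}
\]
These fractions are guaranteed for every $\kappa$ by the constant allocations $u^2=1/2$ and $u^2=\varphi$, respectively.
\end{theorem}

\begin{proof}
Fix an allocation with $u,v>0$. Any other allocation has $u'\le u$ or $v'\le v$, and also $u',v'\le1$. Lemma \ref{lem:elastic} therefore gives
\begin{equation}\label{eq:const}
x/x^*\ge\min\{v,u^d\}.
\end{equation}
For $d=1$ the right side has maximum $1/\sqrt2$, at $u^2=1/2$. For $d=2$ it equals $\min\{v,1-v^2\}$ and has maximum $\varphi$, at $v=u^2=\varphi$.

For the converse take $\rho=1$ and $\sigma=\eta^4$. Let $\eta\to0$ along any sequence, and let an arbitrary share rule be given for each $\eta$. Consider the state with
\[
x=\eta,\qquad x_2=\eta^2,\qquad\text{and, if $n\ge3$,}\qquad x_j=\frac{\eta^3}{n-2}\quad(3\le j\le n).
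\]
After passing to a subsequence, the allocations $(u,v)$ chosen at this state converge to some $(\bar u,\bar v)$. It suffices to show that the upper limit of the guarantees along this subsequence is at most $\min\{\bar v,\bar u^d\}$.

Here $X\to0$ and $\kappa X\to\infty$, so $A\to\bar v$ and $B\to\bar u$. Lemma \ref{lem:upper} gives the bound $\min\{\bar v,\bar u\}$, which settles the case $n=2$.

For $n\ge3$ it remains to obtain the bound $\bar u^2$. Set
\begin{gather*}
c_1=p_2=0,\qquad w_2=W=\frac{\alpha\varepsilon+\beta y}{\eta},\qquad c_2=\frac{\alpha\varepsilon+U\eta^3}{\eta^2},\\
w_j=0,\qquad c_j=\frac1\eta,\qquad p_j=\frac{(c_j+U)x_j}{\varepsilon}\qquad(j\ge3).
\end{gather*}
By construction $\dot x=0$, and $\dot x_j=0$ for $j\ge3$. Also
\[
W(x+y)=\alpha\varepsilon+Uy=(c_2+U)x_2,
\]
so the state is steady. Both $W$ and $c_2$ are positive and $O(\eta)$.

Fix an allocation with $u',v'>0$, independent of $\eta$. Since $\beta=u$ and $\beta'=u'$, the quantities in Lemma \ref{lem:steady} satisfy
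\[
NC=\frac{Wc_2}{c_2+u},\qquad N'C'=\frac{Wc_2}{c_2+u'},\qquad g=\frac{\eta^3}{\varepsilon},\qquad g'=g\,\frac{1+\eta U}{1+\eta U'}.
\]
Using $uN\le U=u+W$ and $N'\ge1$ in \eqref{eq:steady}, we obtain
\[
\frac{E'}{E}=\frac{c_2+u}{c_2+u'}\cdot\frac{\alpha+uNg}{\alpha'+u'N'g'}
\le\frac{c_2+u}{u'}\cdot\frac{\eta^4+(u+W)g}{u'g'}\longrightarrow\Bigl(\frac{\bar u}{u'}\Bigr)^2.
\]
Moreover $Y'\le F/u'=O(\eta)$. Hence $x/x'=x(1+Y')+\varepsilon E'/E$ has upper limit at most $(\bar u/u')^2$. Applying Lemma \ref{lem:closure} and then letting $u'\to1$ completes the proof.
\end{proof}

The extremal markets are niche markets, in which most consumers are uncommitted and hard to reach, and firm 1 gains mainly from its competitors. Applied to a constant rule, the proof shows that \eqref{eq:const} is sharp over all $\kappa$. This has the following practical consequence.

\begin{proposition}
With three or more firms, the worst case of an equal division of the budget, over all markets and effectiveness ratios, is exactly one half of the best steady state share. The only constant allocation that attains the optimal worst case $\varphi$ spends the fraction $\varphi$ of the budget on competitors' customers.
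\end{proposition}

\section{Extension to Competitor-Specific Advertising}\label{sec:seg}

Theorem \ref{thm:golden} gives the same constant for all $n\ge3$ because each firm in \eqref{eq:model} treats all of its competitors alike. Suppose now that a firm may direct a different effort toward each competitor. Label the potential by $0$, so that $x_0=\varepsilon$, and call $0,2,\dots,n$ the \emph{classes} of noncustomers. A market is now an arbitrary collection of positive rates $q_{jk}$ at which consumers move from $j$ to $k$, for $j,k\in\{0,\dots,n\}$ with $k\ne j$ and $k\ne1$.

Firm 1 divides the classes into segments $I_0=\{0\},I_1,\dots,I_m$ of sizes $d_0=1,d_1,\dots,d_m$. An allocation is a vector of efforts $a_i\ge0$ with $\sum_ia_i^2=1$. Consumers of a class $j\in I_i$ move to firm 1 at rate $h_j=\theta_ia_i$, where the effectiveness ratios $\theta_i>0$ are known to the firm. Share rules and guarantees are defined as before, with $x^*$ the best steady state share under the same segmentation. Let $\Gamma$ be the infimum over $\theta$ of the supremum of the guarantees of share rules.

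\begin{quote}
\textbf{Question 4:} What can be guaranteed when firms aim their campaigns at individual competitors?
\end{quote}

\begin{theorem}\label{thm:seg}
For $S\subseteq\{0,\dots,m\}$ let $d_S=\sum_{i\in S}d_i$. Then
\begin{equation}\label{eq:Gamma}
\Gamma=\max_a\ \min_{S\ne\emptyset}\ \prod_{i\in S}\Bigl(\frac{d_Sa_i^2}{d_i}\Bigr)^{d_i/2},
\end{equation}
and a maximizing constant allocation guarantees $\Gamma$ for every $\theta$. In particular:
\begin{enumerate}
\item[(i)] If every competitor is a separate segment, then equal division is optimal and $\Gamma=\min_{1\le k\le n}(k/n)^{k/2}$, which is asymptotic to $e^{-n/(2e)}$.
\item[(ii)] If all competitors form one segment, then $\Gamma$ is the root in $(0,1)$ of $\Gamma^2=(1-\Gamma^2)^{n-1}$, which is asymptotic to $\sqrt{(\ln n)/n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the weighted inequality of arithmetic and geometric means,
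\begin{equation}\label{eq:amgm}
\inf_{a'}\prod_{i\in S}\Bigl(\frac{a_i}{a_i'}\Bigr)^{d_i}=\prod_{i\in S}\Bigl(\frac{d_Sa_i^2}{d_i}\Bigr)^{d_i/2},
\end{equation}
where the infimum is over positive allocations. At a steady state write $Z_j=x_j/x$ for each class $j$.

\emph{The value is attained.} A maximizer $a$ in \eqref{eq:Gamma} is positive, as the sets $S=\{i\}$ show. For positive $h$, the vector $Z$ solves $GZ=(q_{1j})_j$, where
\[
G_{jj}=h_j+\sum_{k\ne j,1}q_{jk},\qquad G_{jk}=-q_{kj}\quad(k\ne j).
\]
This matrix is strictly diagonally dominant by columns and has nonpositive off-diagonal entries, so $G^{-1}\ge0$. Thus $\partial Z_k/\partial h_j=-(G^{-1})_{kj}Z_j\le0$, and $x$ is nondecreasing in each $h_j$.

We now argue as in \cite{OH}. By the Markov chain tree theorem \cite{AT}, $x=\tau_1/\sum_k\tau_k$, where $\tau_k$ is the sum, over spanning trees directed toward $k$, of the product of the rates on the edges. Each $\tau_k$ is affine in $h_j$ with nonnegative coefficients. Multiplying one $h_j$ by $t\ge1$ therefore multiplies $x$ by at most $t$. For a positive allocation $a'\ne a$ and $S=\{i:a_i'>a_i\}$, it follows that
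\[
x/x'\ge\prod_{i\in S}(a_i/a_i')^{d_i}.
\]
By \eqref{eq:amgm} and continuity in $a'$, the allocation $a$ guarantees the right side of \eqref{eq:Gamma}.

\emph{The value cannot be exceeded.} Given a state and an allocation, we specify a market by its flows $q_{jk}x_j$. The state is steady when these balance the flows $f_j=h_jx_j$ into firm 1. Positive balancing flows always exist. To see this, send positive flows with total $\sum_jf_j$ from firm 1 to the classes. Remove the remaining imbalances by flows to and from class $0$, and add a common positive flow in both directions between every two classes. The proof of Lemma \ref{lem:closure} therefore applies, and zero rates may be used.

Take $\theta_0=\eta^{n+2}$ and $\theta_i=1$ for $i\ge1$, and consider the state with $x_j=\eta^j$ for $1\le j\le n$. Let a share rule be given for each $\eta$, and let $a$ be its allocation at this state. Along a sequence $\eta\to0$ we have $a\to\bar a$. Fix a nonempty $S$ and a positive allocation $a'$. We construct balancing flows for which
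\begin{equation}\label{eq:Zratio}
\limsup_{\eta\to0}\frac{Z_0'}{Z_0}\le\prod_{i\in S}\Bigl(\frac{\bar a_i}{a_i'}\Bigr)^{d_i}.
\end{equation}

If $S=\{0\}$, send $f_j$ directly from firm 1 to each class $j$. Then $Z_0'/Z_0=a_0/a_0'$.

Otherwise, list the competitors in the segments of $S$ as $j_1<\dots<j_k$. Put $\psi=\eta^{n+3}$ if $0\in S$, and $\psi=\eta^{n+1}$ if $0\notin S$. Add together the following flows:
\begin{itemize}
\item $f_j$ along the edge $1\to j$, for each unlisted competitor $j$;
\item $f_{j_l}$ along the path $1\to j_1\to\dots\to j_l$, for $1\le l\le k$;
\item $f_0$ along the path $1\to j_1\to\dots\to j_k\to0$;
\item $\psi$ around the cycle $0\to j_1\to\dots\to j_k\to0$.
\end{itemize}
These flows make the state steady. Let $b_l$ be the rate on the edge of the cycle leaving $j_l$, and let $b_0=\psi/\varepsilon$ be the rate from $0$ to $j_1$. The flow on the former edge is positive and $O(\eta^{j_l+1})$, so $0<b_l=O(\eta)$ for $l\ge1$.

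Put $P=\prod_{l=1}^kb_l/(h_{j_l}+b_l)$. The balance equations along the cycle give
\[
(h_0+b_0)Z_0=P(q_{1j_1}+b_0Z_0),\qquad (h_0'+b_0)Z_0'=P'(q_{1j_1}+b_0Z_0').
\]
The first equation implies $q_{1j_1}\le(h_0+b_0)Z_0/P$, and the second implies $(1-P')(h_0'+b_0)Z_0'\le P'q_{1j_1}$. Hence
\[
\frac{Z_0'}{Z_0}\le\frac1{1-P'}\cdot\frac{h_0+b_0}{h_0'+b_0}\cdot\prod_{l=1}^k\frac{h_{j_l}+b_l}{h_{j_l}'+b_l}.
\]
The first factor tends to $1$. The second tends to $\bar a_0/a_0'$ if $0\in S$, and to $1$ otherwise. The product tends to $\prod_{i\in S\setminus\{0\}}(\bar a_i/a_i')^{d_i}$. This proves \eqref{eq:Zratio}.

In both constructions, balance at firm 1 gives
\[
\sum_jh_j'Z_j'=\sum_jq_{1j}=\frac1\eta\sum_jf_j=O(\eta).
\]
Thus $Z_j'=O(\eta)$ for $j\ge2$, and $x/x'=O(\eta)+\varepsilon Z_0'/Z_0$. The upper limit of the guarantees is therefore at most the right side of \eqref{eq:Zratio}. Taking the infimum over $a'$ and $S$ and using \eqref{eq:amgm} proves \eqref{eq:Gamma}.

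\emph{The special cases.} In (i), the $k$ smallest of the $n$ numbers $a_i^2$ have geometric mean at most $1/n$. The corresponding product in \eqref{eq:Gamma} is at most $(k/n)^{k/2}$, and under equal division every set of size $k$ gives this value. Over real $k$ the minimum is $e^{-n/(2e)}$, at $k=n/e$, and rounding $k$ changes its logarithm by $O(1/n)$.

In (ii), the three products are $a_0$, $a_1^{n-1}$ and $\inf_{a'}(a_0/a_0')(a_1/a_1')^{n-1}$. The third is at least the smaller of the first two, since $a_0'\le a_0$ or $a_1'\le a_1$. The optimum therefore has $a_0=a_1^{n-1}=\Gamma$, which is the stated equation. Taking logarithms gives $\Gamma^2\sim(\ln n)/n$.
\end{proof}

For example, with ten firms and a separate campaign against each competitor, $\Gamma=0.16$. For $n=3$, case (ii) gives $\Gamma=\varphi$. The model \eqref{eq:model} with any $n\ge3$ thus has the same worst case as a triopoly in which consumers switch at unrestricted rates.

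\section{Allocation Strategies Against Time-Varying Competitors}\label{sec:causal}

We return to \eqref{eq:model} and fix $n$, $\sigma$, $\rho$ and a discount rate $r\ge0$. A \emph{scenario} consists of a horizon $T$, nonnegative initial shares, and nonnegative piecewise continuous functions $c_1,c_j,p_j,w_j$ on $[0,T]$. Each function is bounded, but no common bound is imposed. Since the expenditure of firm 1 is fixed, its profit is maximized by maximizing the discounted revenue
\[
J=\int_0^Te^{-rt}x(t)\,dt.
\]
Let $J^*$ be the supremum of $J$ over all measurable paths of allocations, chosen with knowledge of the whole scenario. A \emph{causal policy} chooses its allocations on each interval $[0,t]$ from $T$, the initial shares, all parameter functions on $[0,t]$, and possibly a private random seed.

\begin{quote}
\textbf{Question 5:} Can a firm that observes everything except the future improve on the worst case of the myopic rule?
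\end{quote}

\begin{theorem}\label{thm:causal}
Let $\nu=\min\{\sigma,\rho\}/\sqrt{\sigma^2+\rho^2}$. In every scenario the myopic rule achieves $J\ge\nu J^*$, and so does the constant allocation with $\sigma v=\rho u$. For every $\nu_1>\nu$ and every causal policy, there is a scenario in which the expected revenue is less than $\nu_1J^*$.
\end{theorem}

\begin{proof}
The argument treats $\varepsilon$ and $y$ symmetrically, so assume that $\sigma\ge\rho$. Put $h=(\sigma^{-2}+\rho^{-2})^{-1/2}=\nu\sigma$.

The constant allocation in the statement has $\alpha=\beta=h$, and the myopic rule does at least as well in \eqref{eq:x} at every state. Both therefore satisfy $\dot x\ge h(1-x)-Fx$. The share $\tilde x$ under any other path of allocations satisfies $\dot{\tilde x}\le\sigma(1-\tilde x)-F\tilde x$. Hence
\[
\frac{d}{dt}(\nu\tilde x)\le h(1-\nu\tilde x)-F\nu\tilde x .
\]
By comparison $x(t)\ge\nu\tilde x(t)$ for all $t$, and so $J\ge\nu J^*$.

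For the converse put $\pi_0=h^2/\sigma^2$ and $\pi_1=h^2/\rho^2$, so that $\pi_0+\pi_1=1$. Start from $x=0$, $\varepsilon=\pi_0$ and $x_j=\pi_1/(n-1)$. Given a function $F(t)$, set $c_1=\pi_0F$, and for $j\ge2$ set $w_j=\pi_1F/(n-1)$ and $c_j=p_j=0$. Then
\[
\dot\varepsilon=\pi_0Fx-\alpha\varepsilon,\qquad \dot y=\pi_1Fx-\beta y.
\]
The function $\Lambda=\pi_0\ln(\varepsilon/\pi_0)+\pi_1\ln(y/\pi_1)$ vanishes at $t=0$ and satisfies $\Lambda\le\ln(\varepsilon+y)\le0$. Two applications of the Cauchy--Schwarz inequality give
\[
\dot\Lambda=Fx\Bigl(\frac{\pi_0^2}{\varepsilon}+\frac{\pi_1^2}{y}\Bigr)-h^2\Bigl(\frac v\sigma+\frac u\rho\Bigr)\ge Fx-h.
\]
Thus every path of allocations satisfies
\begin{equation}\label{eq:entropy}
\int_0^TFx\,dt\le hT.
\end{equation}

Fix $0<\delta<1$. Choose, in this order, $\ell>0$, $T_0>\ell$, $T$ and $M>0$ such that
\[
e^{-\sigma\ell}\ge1-\delta,\qquad e^{-\pi_0\rho(T_0-\ell)}\le\delta/2,\qquad T=T_0/\delta,\qquad e^{-M\ell}\le\delta.
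\]
For large $L$ let $F_0(t)=Le^{-(M+r)t}$. For $\tau\in[T_0,T]$, scenario $\tau$ has $F=F_0$ on $[0,\tau]$ and $F=L^2$ on $(\tau,T]$. Below, $o(1)$ refers to $L\to\infty$ and is uniform in $\tau$ and in the path of allocations. From $x(0)=0$ and $\dot x\le\sigma-Fx$ we get $x=o(1)$ on $[0,T]$, and also $L^2\int_\tau^Tx\,dt\le1+\sigma T$. In scenario $\tau$ it follows that
\begin{equation}\label{eq:scaled}
Me^{-M\tau}LJ=\int_0^\tau Me^{-M(\tau-t)}F_0(t)x(t)\,dt+o(1).
\end{equation}

For a causal policy with a given seed, the trajectory on $[0,\tau]$ is the same in scenarios $\tau$ and $T$. Integrate the integral in \eqref{eq:scaled} over $\tau\in[T_0,T]$ and exchange the order of integration. By \eqref{eq:entropy} for scenario $T$, the result is at most $hT$. Taking expectations and dividing by $T-T_0=(1-\delta)T$, we find a $\tau$ for which
\begin{equation}\label{eq:alg}
Me^{-M\tau}L\,\mathbf E[J]\le\frac{h}{1-\delta}+o(1).
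\end{equation}

A firm that knows this $\tau$ can use $u=1$ until time $\tau-\ell$ and $v=1$ afterwards. In the first phase, $\zeta=\varepsilon+\pi_0x$ satisfies
\[
\dot\zeta=\pi_0\rho y=\pi_0\rho(1-\zeta)+o(1).
\]
Hence $\varepsilon(\tau-\ell)\ge1-\delta$ for large $L$. On $[\tau-\ell,\tau]$ we have $\dot\varepsilon\ge-\sigma\varepsilon$, so $\varepsilon\ge(1-\delta)^2$ there. On the same interval $F_0x=\sigma\varepsilon-\dot x$. Since $x=o(1)$, an integration by parts shows that the term $\dot x$ contributes $o(1)$ to \eqref{eq:scaled}. Therefore
\[
Me^{-M\tau}LJ^*\ge\sigma(1-\delta)^3-o(1).
\]
Together with \eqref{eq:alg}, this gives $\mathbf E[J]/J^*\le\nu(1-\delta)^{-4}+o(1)$. Taking $\delta$ small and then $L$ large completes the proof.
\end{proof}

The informed firm lets consumers accumulate in the group that it reaches most easily, and recruits them when they are most valuable. A firm that cannot foresee this moment is held to the average rate in \eqref{eq:entropy}. When $\sigma v=\rho u$, equation \eqref{eq:x} has the form of the nontargeted model of \cite{FH}. Against arbitrarily varying competitors, the best worst case is therefore already achieved by recruiting both groups at the same rate.

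\section{Summary}\label{sec:sum}

Worst-case guarantees were determined for a firm that divides a fixed budget in the targeted advertising model without knowing the parameters of the market, or without knowing their future values. The main conclusions are as follows.
\begin{itemize}
\item At steady states against constant competitors, the myopic rule guarantees exactly $\mu(\kappa)$ for every number of firms. This is about $96\%$ when $\kappa=1$ and is asymptotic to $\sqrt{8/\kappa}$ for large $\kappa$.
\item The best steady state guarantee of share rules that is valid for all effectiveness ratios is $1/\sqrt2$ for two firms and $(\sqrt5-1)/2$ for three or more. Constant allocations attain both values.
\item With a separate campaign against each competitor, the corresponding guarantee decays exponentially in the number of firms.
\item Against arbitrarily varying parameters, no causal policy has a better worst-case revenue ratio than the myopic rule.
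\end{itemize}
The following questions are not settled here.
\begin{itemize}
\item The exact value of $\gamma_n(\kappa)$ for fixed $\kappa$ and $n\ge3$. Our results place it between $\max\{\varphi,\mu(\kappa)\}$ and $\gamma_2(\kappa)$.
\item Whether every trajectory of the myopic rule converges to a steady state in every constant market.
\item The best causal guarantee when the horizon or the competitors' budgets obey a known bound.
\end{itemize}

\end{document}
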